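\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,bm,natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\A}{\mathcal A}
\newcommand{\Pstar}{\mathcal P^\star}
\newcommand{\E}{\mathbb E}
\newcommand{\HV}{\operatorname{HV}}
\newcommand{\wh}{\widehat}

\title{Cost-Aware Multi-Objective Bandits:\\ A Short Proof for Budgeted Pareto Set Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing large language model (LLM) configurations means estimating several objectives from noisy evaluations of unequal cost. For this setting, \citet{Xue:2026} proved that their algorithm \textsc{CoPSI} misidentifies the Pareto set with probability at most $2K^2D\exp(-B/(256L_{K,\lambda}H_{\bm\mu,c}))$, where $B$ is the budget, $K$ and $D$ count the configurations and objectives, $L_{K,\lambda}$ is a harmonic-type sum, and $H_{\bm\mu,c}$ measures the hardness of the instance. We give a short, self-contained proof for the same algorithm, which also lowers $256$ to $64$. The idea is to treat each row of the matrix of domination margins as a best-arm problem. A single inequality then shows that each eliminated arm is labeled correctly and that no remaining arm needs it. We also give a brief proof of the companion regret bound for \textsc{CoHV-UCB}, with a leading constant smaller by a factor of $16$.
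\end{abstract}

\section{Introduction}
A practitioner choosing among LLM configurations usually weighs several criteria, such as accuracy and latency, and pays a different price to test each candidate. \citet{Xue:2026} model this task as a cost-aware multi-objective bandit. They prove a regret bound for online selection and an error bound for fixed-budget Pareto set identification. The first follows the usual analysis of upper confidence bounds (UCB). The second, their Theorem~2, takes most of the work and is our main subject.

The difficulty is that eliminating an arm also discards evidence about other arms. If the only dominator of an arm is accepted too early, that arm looks Pareto optimal from then on. The known proof that this does not happen is due to \citet{Kone:2024}. In the version given by \citet[Lemma~2]{Xue:2026}, a lower bound on the empirical gaps is combined with three further parts.
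\textbf{(a)}~Three auxiliary facts are established: the largest domination margin is attained by a Pareto arm, each empirical gap is the maximum of two expressions, and a domination missed by the data has a small margin.
\textbf{(b)}~An argument by contradiction, in three cases, shows that dominators stay active.
\textbf{(c)}~A second such argument, in two cases, shows that the labels are correct.

We replace all three parts by one direct argument. Our contributions are the following.
\begin{itemize}
\item We prove the error bound for \textsc{CoPSI} (Theorem~\ref{thm:psi}). Each arm is assigned a \emph{witness}: its strongest dominator if it has one, and itself otherwise. Correct labels and the survival of dominators both become statements about who is whose witness, and both are read off inequality~\eqref{eq:key}. None of the facts in (a) is used. The resulting exponent is four times that of \citet{Xue:2026}, under a weaker condition on the budget.
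\item We prove the regret bound for \textsc{CoHV-UCB} (Theorem~\ref{thm:ucb}), so that both theorems of that paper are covered. This is the standard UCB argument, shortened by clearing the denominator of the index instead of perturbing a ratio.
\end{itemize}

\section{Related Work}
We recall the closest results and indicate what our proofs take from them.

\paragraph{Budgeted Bandits.}
The UCB analysis we use is that of \citet{Auer:2002}. \citet{Ding:2013} obtained logarithmic regret with random costs, and \citet{LiCheung:2024} studied best-arm identification under resource constraints. The model and both algorithms below are from \citet{Xue:2026}. So is the use of a time-uniform Hoeffding bound to handle sample sizes that depend on the active set.

\paragraph{Multi-Objective Bandits.}
\citet{Auer:2016} introduced the gaps for Pareto set identification. \citet{Kone:2024} combined empirical versions of them with the Successive Rejects scheme of \citet{Audibert:2010}, obtaining Empirical Gap Elimination (EGE), whose elimination rule \textsc{CoPSI} adopts. Their analysis is the closest to ours. We owe to it the invariant that a dominated arm keeps its strongest dominator active, the lower bound on empirical gaps, and the role of the tie rule. \citet{Kone:2025} use the same invariant in linear models, and \citet{Li:2026} apply EGE to prompt selection. What is new here, to our knowledge, is the reduction of both the invariant and the labels to a principle familiar from scalar elimination \citep{EvenDar:2006}: under errors of size $\varepsilon$, a true maximizer is within $2\varepsilon$ of the empirical maximum.

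\section{Preliminaries}
There are $K$ arms, indexed by $[K]=\{1,\ldots,K\}$, and a budget $B>0$. Each arm $i$ carries an i.i.d.\ sequence of observations, and its $n$-th pull reveals the $n$-th term. An observation consists of a reward in $[0,1]^D$ with mean $\bm\mu_i=(\mu_i^{(1)},\ldots,\mu_i^{(D)})$ and a cost in $[\lambda,1]$ with mean $\mu_i^c$, where $0<\lambda\le1$. We write $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$.

\subsection{Budgeted Online Selection}
Let $\HV(\bm u)=\prod_{d}u^{(d)}$. The efficiency of arm $i$ is $\nu_i=\HV(\bm\mu_i)/\mu_i^c$. Let $i^\star$ maximize it, and put $\Delta_i=\nu_{i^\star}-\nu_i$. If $n_i(B)$ counts the pulls of arm $i$ made within the budget, the regret is $R_B^{\HV}=\sum_i\Delta_i\,n_i(B)$.

\subsection{Budgeted Pareto Identification}
Here $K\ge2$, and each arm has a known deterministic cost $c_i\in[\lambda,1]$. For $i,j\in[K]$, including $i=j$, set
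\begin{equation}\label{eq:margins}
m(i,j)=\min_{d\in[D]}\bigl(\mu_j^{(d)}-\mu_i^{(d)}\bigr),\qquad
M(i,j)=-m(i,j),\qquad
h_i=\max_{j}m(i,j).
\end{equation}
Arm $j$ dominates arm $i$ when $m(i,j)>0$. Since $m(i,i)=0$, we have $h_i\ge0$, and the Pareto set is $\Pstar=\{i:h_i=0\}$. The classification gap is
\begin{equation}\label{eq:gap}
\gamma_i=
\begin{cases}
h_i, & h_i>0,\\[0.5ex]
\displaystyle\min_{j\ne i}\Bigl[M(i,j)\wedge\bigl(M(j,i)^++h_j\bigr)\Bigr], & h_i=0.
\end{cases}
\end{equation}
This is the gap of \citet{Xue:2026}, in whose notation $h_i=(\Delta_i^-)^+$. Like them, we assume that all gaps are positive. Sorting them gives $0<\gamma_{(1)}\le\cdots\le\gamma_{(K)}\le1$. With $C(\A)=\sum_{i\in\A}c_i$, define
\[
H_{\bm\mu,c}=\max_{\emptyset\ne\A\subseteq[K]}\frac{C(\A)}{\gamma_{(|\A|)}^2},
\qquad
L_{K,\lambda}=1+\sum_{k=2}^K\frac1{1+(k-1)\lambda}.
\]

\section{Algorithms}
This section recalls the two algorithms of \citet{Xue:2026}, without modification, and states the guarantees proved in the appendices.

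\subsection{Cost-Aware Hypervolume UCB}
Fix $\alpha\ge2$ and let $T_B=\lceil B/\lambda\rceil+1$. \textsc{CoHV-UCB} first pulls every arm once. Before a later round $t$, let arm $i$ have $n_{i,t}$ observations, with average rewards $\bar r_{i,t}^{(d)}$ and average cost $\bar c_{i,t}$. Put
\[
\beta_{i,t}=\sqrt{\frac{\alpha\log T_B}{n_{i,t}}},\qquad
U_{i,t}^{(d)}=\min\bigl\{1,\bar r_{i,t}^{(d)}+\beta_{i,t}\bigr\},\qquad
\underline c_{i,t}=\max\bigl\{\lambda/2,\bar c_{i,t}-\beta_{i,t}\bigr\}.
\]
Until the budget runs out, the algorithm pulls an arm maximizing the index $\HV(\mathbf U_{i,t})/\underline c_{i,t}$.

\begin{thm}[Regret of \textsc{CoHV-UCB}]\label{thm:ucb}
Put $C_{\lambda,H}=4D/\lambda+4/\lambda^2$. Every arm with $\Delta_i>0$ satisfies
\[
\E[n_i(B)]\le1+\frac{\alpha C_{\lambda,H}^2\log T_B}{4\Delta_i^2}+2K(D+1)T_B^{2-2\alpha}.
\]
In particular, $\E[R_B^{\HV}]=O\bigl(\sum_{i:\Delta_i>0}C_{\lambda,H}^2\log B/\Delta_i\bigr)$ as $B\to\infty$.
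\end{thm}

This implies Theorem~1 of \citet{Xue:2026}, where the middle term is $\lceil4\alpha C_{\lambda,H}^2\log T_B/\Delta_i^2\rceil$.

\subsection{Cost-Aware Pareto Set Identification}
\textsc{CoPSI} starts from the active set $\A_1=[K]$. In phase $r=1,\ldots,K-1$, it does the following.
\begin{enumerate}
\item Sample each arm of $\A_r$ until it has $n_r=\lfloor B/(L_{K,\lambda}C(\A_r))\rfloor$ observations. These targets are nondecreasing, because the active set shrinks.
\item Compute $\wh m,\wh M,\wh h,\wh\gamma$ by \eqref{eq:margins} and \eqref{eq:gap}, using the sample means and letting all arm indices range over $\A_r$. Call $i$ \emph{empirically dominated} if $\wh h_i>0$.
\item Choose $e_r\in\A_r$ with the largest $\wh\gamma$. In a tie, an empirically dominated arm takes priority.
\item Accept $e_r$ if $\wh h_{e_r}=0$ and reject it otherwise. Set $\A_{r+1}=\A_r\setminus\{e_r\}$.
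\end{enumerate}
The output $\wh{\mathcal P}_B$ consists of the accepted arms and the single arm of $\A_K$.

\begin{thm}[Error probability of \textsc{CoPSI}]\label{thm:psi}
Suppose $B\ge L_{K,\lambda}H_{\bm\mu,c}$. Then \textsc{CoPSI} spends at most $B$, and
\[
\Pr\bigl(\wh{\mathcal P}_B\ne\Pstar\bigr)\le2K(K-1)D\exp\left(-\frac{B}{64L_{K,\lambda}H_{\bm\mu,c}}\right).
\]
\end{thm}

This implies Theorem~2 of \citet{Xue:2026}, which assumes $B\ge2L_{K,\lambda}H_{\bm\mu,c}$ and has $K^2$ and $256$ in place of $K(K-1)$ and $64$.

To see why it holds, consider the matrix $\wh m$, and let $g$ be the empirical gap of the removed arm $e$. If $e$ is rejected, every entry in column $e$ lies at least $g$ below the maximum of its row. If $e$ is accepted, the same holds for the off-diagonal entries of row $e$ and column $e$. Once $g$ exceeds twice the estimation error, none of these entries can be a row maximum of the true matrix $m$. This determines the status of $e$ and shows that deleting it leaves the other true row maxima unchanged.

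\section{Conclusion and Future Work}
We gave short proofs, with smaller constants, of the two theorems of \citet{Xue:2026}. For Pareto identification, the argument reduces to the stability of the row maxima of the margin matrix. It tolerates margin errors below a quarter of the largest active gap. We have not determined the best possible tolerance or the exact error exponent of \textsc{CoPSI}.

\appendix

\section{Proof of Theorem~\ref{thm:ucb}}
Both theorems use the following standard bound.

\begin{lem}[Time-uniform Hoeffding bound]\label{lem:conc}
Let $\bar X_n$ be the average of the first $n$ terms of an i.i.d.\ sequence $X_1,X_2,\ldots$ in $[0,1]$ with mean $\mu$. For all real $N,x>0$,
\[
\Pr\bigl(\exists n\ge N:\ |\bar X_n-\mu|\ge x\bigr)\le2\exp(-2Nx^2).
\]
\end{lem}

\paragraph{Proof.}
Hoeffding's lemma states that $\E\exp(\theta(X_1-\mu))\le\exp(\theta^2/8)$ for all real $\theta$ \citep{Hoeffding:1963}. Hence, for either sign, $Z_n=\exp(\pm4xn(\bar X_n-\mu)-2nx^2)$ is a nonnegative supermartingale with $Z_0=1$. Such a process ever reaches a level $z>0$ with probability at most $1/z$ \citep{Ville:1939}. On the event in question, one of the two processes reaches $\exp(2Nx^2)$.
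\hfill$\square$

\paragraph{Proof of Theorem~\ref{thm:ucb}.}
Let $\mathcal E$ be the event that, for every arm and every $n\le T_B$, the $D$ reward averages and the cost average of its first $n$ observations are within $\sqrt{\alpha\log T_B/n}$ of their means. Lemma~\ref{lem:conc} and a union bound give $\Pr(\mathcal E^c)\le2K(D+1)T_B^{1-2\alpha}$. As $n_i(B)\le T_B$, the event $\mathcal E^c$ contributes at most the last term of the claimed bound.

On $\mathcal E$, every arm $j$ satisfies, in every round $t$ after initialization,
\[
\mu_j^{(d)}\le U_{j,t}^{(d)}\le\mu_j^{(d)}+2\beta_{j,t},
\qquad
\mu_j^c-2\beta_{j,t}\le\underline c_{j,t}\le\mu_j^c.
\]
The index of $i^\star$ is therefore at least $\nu_{i^\star}$. On $[0,1]^D$, the function $\HV$ is $1$-Lipschitz in each coordinate, so if arm $i$ is pulled in round $t$, then
\[
\HV(\bm\mu_i)+2D\beta_{i,t}\ \ge\ \HV(\mathbf U_{i,t})\ \ge\ \nu_{i^\star}\underline c_{i,t}\ \ge\ \nu_{i^\star}(\mu_i^c-2\beta_{i,t}).
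\]
This rearranges to $\mu_i^c\Delta_i\le2(D+\nu_{i^\star})\beta_{i,t}$. Since $\mu_i^c\ge\lambda$ and $\nu_{i^\star}\le1/\lambda$, we get $\Delta_i\le C_{\lambda,H}\beta_{i,t}/2$, that is, $n_{i,t}\le\alpha C_{\lambda,H}^2\log T_B/(4\Delta_i^2)$. If $n_i(B)>1$, apply this to the last counted pull of arm $i$, where $n_{i,t}=n_i(B)-1$. This gives the first two terms of the bound. Multiplying by $\Delta_i$ and summing over $i$ bounds the regret.
\hfill$\square$

\section{Proof of Theorem~\ref{thm:psi}}
Write $L=L_{K,\lambda}$ and $H=H_{\bm\mu,c}$. We analyze a single phase, check the budget, and then apply Lemma~\ref{lem:conc}.

\paragraph{Step 1: One phase of elimination.}
For each arm $j$, fix a \emph{witness} $j^\dagger\in[K]$ with $m(j,j^\dagger)=h_j$, taking $j^\dagger=j$ when $h_j=0$. Thus $j\in\Pstar$ if and only if $j^\dagger=j$. Call a set of arms \emph{closed} if it contains the witness of each of its members.

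\begin{lem}[Correctness of one phase]\label{lem:phase}
Suppose that the active set $\A$ of a phase is closed, that $|\wh m-m|\le\varepsilon$ on $\A\times\A$, and that $\gamma_a>4\varepsilon$ for some $a\in\A$. Then the removed arm $e$ is accepted if and only if $e\in\Pstar$, and $\A\setminus\{e\}$ is closed.
\end{lem}

\paragraph{Proof.}
For $j\in\A$, closedness gives $h_j=\max_{i\in\A}m(j,i)$, so $|\wh h_j-h_j|\le\varepsilon$.

We first bound $g=\wh\gamma_e$ from below. If $a\notin\Pstar$, then $\wh h_a\ge\gamma_a-\varepsilon>0$, so $\wh\gamma_a=\wh h_a$. If $a\in\Pstar$, then $\wh M(a,j)\ge\gamma_a-\varepsilon>0$ for all $j\in\A\setminus\{a\}$, so $\wh h_a=0$, and each bracket in the minimum \eqref{eq:gap} defining $\wh\gamma_a$ is within $2\varepsilon$ of its true value. Either way, $g\ge\wh\gamma_a\ge\gamma_a-2\varepsilon>2\varepsilon$.

Let $s(j,i)=\wh h_j-\wh m(j,i)$ be the amount by which an entry of $\wh m$ falls short of its row maximum. Because $h_j-m(j,j^\dagger)=0$,
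\begin{equation}\label{eq:key}
s(j,j^\dagger)\le2\varepsilon<g\qquad\text{for every }j\in\A.
\end{equation}

\emph{Rejection.} Here $g=\wh h_e=\wh m(e,\ell)$ for some $\ell\in\A$. A minimum of sums is at least the sum of the minima, so every $j\in\A$ satisfies
\[
\wh h_j\ge\wh m(j,\ell)\ge\wh m(j,e)+\wh m(e,\ell),
\qquad\text{and hence}\qquad s(j,e)\ge g.
\]
By \eqref{eq:key}, $e$ is the witness of no active arm, itself included. So $\A\setminus\{e\}$ is closed and $e\notin\Pstar$.

\emph{Acceptance.} Here $\wh h_e=0$, and \eqref{eq:gap} gives, for every $j\in\A\setminus\{e\}$,
\[
g\le\wh M(e,j)=s(e,j),
\qquad
g\le\wh M(j,e)^++\wh h_j=\max\bigl\{s(j,e),\wh h_j\bigr\}.
\]
Moreover $\wh h_j<g$, since otherwise $j$ would be empirically dominated with $\wh\gamma_j\ge g$ and would take priority over $e$. Thus $s(e,j)\ge g$ and $s(j,e)\ge g$. By \eqref{eq:key}, neither of $e$ and $j$ is the witness of the other. So $\A\setminus\{e\}$ is closed, and $e^\dagger\in\A$ must be $e$ itself, which means $e\in\Pstar$.
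\hfill$\square$

\paragraph{Step 2: The budget.}
Let $k=|\A_r|$. The arm $e_r$ is pulled $n_r$ times in all, at a cost of
\[
c_{e_r}n_r\le\frac BL\cdot\frac{c_{e_r}}{c_{e_r}+(k-1)\lambda}\le\frac BL\cdot\frac1{1+(k-1)\lambda}.
\]
The last surviving arm costs at most $C(\A_{K-1})n_{K-1}\le B/L$. As $k$ runs over $K,\ldots,2$, these bounds add up to $B$ by the definition of $L$.

\paragraph{Step 3: The error probability.}
For $k=2,\ldots,K$, put $N_k=B/(2LH\gamma_{(k)}^2)$. Let $\mathcal E$ be the event that, for all such $k$, all $i\in[K]$, $d\in[D]$ and $n\ge N_k$, the average of the first $n$ rewards of arm $i$ in objective $d$ differs from $\mu_i^{(d)}$ by less than $\gamma_{(k)}/8$. By Lemma~\ref{lem:conc} and a union bound over $(k,i,d)$,
\[
\Pr(\mathcal E^c)\le2K(K-1)D\exp\left(-\frac B{64LH}\right).
\]

Assume $\mathcal E$, and consider a phase with $|\A_r|=k$. We have $C(\A_r)\le H\gamma_{(k)}^2\le H\le B/L$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, it follows that $n_r\ge B/(2LC(\A_r))\ge N_k$. Hence
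\[
\varepsilon:=\max_{i,j\in\A_r}|\wh m(i,j)-m(i,j)|<\gamma_{(k)}/4.
\]
One of the $k$ active arms has gap at least $\gamma_{(k)}>4\varepsilon$, so Lemma~\ref{lem:phase} applies whenever $\A_r$ is closed.

The set $\A_1=[K]$ is closed. By induction, every active set is closed and every removed arm is labeled correctly. Finally, the arm in the closed singleton $\A_K$ is its own witness, so it is Pareto optimal. Therefore $\wh{\mathcal P}_B=\Pstar$ on $\mathcal E$.
\hfill$\square$

\end{document}
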